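\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Partial Stability under Lie Bracket Approximation:\\
Sharp H\"older and Quasi-Analyticity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a control-affine system with fast periodic inputs inherits partial asymptotic stability from its Lie bracket system, uniformly in the remaining variables. Suppose that solutions are extendable in these variables and that Lie derivatives of the state up to order three are bounded uniformly in them. We prove that a strict Lyapunov function of the Lie bracket system yields practical partial asymptotic stability, with an explicit decay estimate, whenever it is uniformly H\"older continuous with exponent greater than $2/3$. A real-analytic example shows that the exponent $2/3$ does not suffice. With bounded Lie derivatives up to order $2k\ge4$, the exact threshold is $1/k$. If all Lie derivatives of the stabilized variables are bounded, and those along the Lie bracket system satisfy Carleman's condition, then the stability properties of the two systems are equivalent. Carleman's condition is also sharp. The results are applied to extremum seeking.
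\end{abstract}

\section{Introduction}

Many extremum seeking schemes are analyzed by replacing a system with oscillating inputs by its Lie bracket system. A compact set that is asymptotically stable for the latter is practically asymptotically stable for the former~\cite{MA00,Durr13}. Suitably vanishing vector fields give stability in the sense of Lyapunov~\cite{SD17,GZE18,Su18}. More recent work treats global stability of a point under global Lipschitz conditions~\cite{AP24,WGE24}, nonsmooth vector fields~\cite{AES26}, and brackets of higher order~\cite{GE26}.

In partial stability problems~\cite{RO87} the state is $x=(y,z)$ and only $y$ has to converge, so the target set is not compact. Stability of such a set is known to transfer if the trajectories of the two systems are uniformly close~\cite[Proposition~4.7]{Su18}. Without Lipschitz bounds that are uniform in $z$, this closeness may fail. The work closest to ours is that of Grushkovskaya and Zuyev~\cite{GZ19}, which avoids such bounds. Their Theorem~1 asserts practical partial asymptotic stability when the vector fields and their first and second Lie derivatives are bounded in $z$, and the Lie bracket system has a strict Lyapunov function $V\in C^2$. Its proof also uses bounds on the gradient and the Hessian of $V$ that are uniform in $z$. These bounds are not among the hypotheses.

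This paper determines how much uniform regularity of $V$ is needed. There are three contributions, all under an extendability assumption on $z$. First, no derivative of $V$ is required: H\"older continuity with an exponent above $2/3$ is enough. The resulting estimate also gives classical partial asymptotic stability with decay rates when the vector fields vanish fast enough on the target set, a question raised in~\cite[Remark~1]{GZ19}. Second, bounds on further Lie derivatives lower the admissible exponent, and quasi-analytic bounds give a necessary and sufficient condition with no Lyapunov function. Third, examples show that these conditions are sharp. In particular, \cite[Theorem~1]{GZ19} does not hold as stated, even for real-analytic data.

Section~1.1 fixes the terminology. The stability theorems are stated in Section~2.1 and applied to extremum seeking in Section~2.2. Section~3 constructs the examples, and the remaining proofs are in the appendices.

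\subsection{Notations and definitions}

Let $D=D_1\times D_2$, where $D_1\subseteq\mathbb R^{n_1}$ and $D_2\subseteq\mathbb R^{n_2}$ are domains, and let $y^*\in D_1$. For $x=(y,z)\in D$ put $|x|_y=\|y-y^*\|$, and let
$$
D^*=\{x\in D:y=y^*\},\qquad d={\rm dist}(y^*,\partial D_1)\in(0,\infty].
$$
A set $\{x\in D:r_1\le|x|_y\le r_2\}$ with $r_2<d$ is called a \emph{shell} if $r_1>0$, and a \emph{tube} if $r_1=0$. The class $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at zero. We write $L_fg=\frac{\partial g}{\partial x}f$, $[f,g]=L_fg-L_gf$, and $t_+=\max\{t,0\}$.

\begin{definition}[\cite{GZ19}]
The set $D^*$ is \emph{practically $y$-asymptotically stable} for a system $\dot x=f^\varepsilon(t,x)$ if it has the following two properties.\\
$-$ \emph{Practical $y$-stability:} for each $\rho>0$ there are $\delta,\bar\varepsilon>0$ such that $|x(t_0)|_y<\delta$ implies $|x(t)|_y<\rho$ for $t\ge t_0$.\\
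$-$ \emph{Practical $y$-attractivity:} there is a radius $\delta>0$ such that, for each $\rho>0$, there are $T,\bar\varepsilon>0$ for which $|x(t_0)|_y<\delta$ implies $|x(t)|_y<\rho$ for $t\ge t_0+T$.\\
The implications must hold for all $\varepsilon\in(0,\bar\varepsilon)$, $t_0\ge0$, $z(t_0)\in D_2$ and all maximal solutions, and they include existence on $[t_0,\infty)$. For a single system without a parameter, the same properties define \emph{uniform $y$-asymptotic stability}.
\end{definition}

\section{Main results}
\subsection{Lie bracket approximation \& regularity of Lyapunov functions}

Consider the control system
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^mf_i(x)u_i,\qquad x\in D,
\end{equation}
with the inputs
\begin{equation}\label{inp}
u_i=\varepsilon^{-1/2}w_i(t/\varepsilon).
\end{equation}
Here the $w_i$ are continuous and $1$-periodic, have zero mean, and satisfy $|w_i|\le W$. The Lie bracket system is
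\begin{equation}\label{lbs}
\dot{\bar x}=\bar f(\bar x),\qquad \bar f=f_0+\sum_{i<j}\nu_{ij}[f_i,f_j],\qquad
\nu_{ij}=\int_0^1\!\!\int_0^t w_j(t)w_i(s)\,ds\,dt.
\end{equation}
We abbreviate $L_l=L_{f_l}$. The \emph{Lie derivatives of order $s$} of a map $g$ are the maps $L_{l_1}\cdots L_{l_s}g$ with $l_1,\dots,l_s\in\{0,\dots,m\}$. In these terms, \cite{GZ19} assumes that the Lie derivatives of $x$ of orders $1,2,3$ are bounded on tubes. We allow an auxiliary map $h$ in place of $x$.

\begin{assumption}
\begin{itemize}
\item[A1)] The fields $f_0,\dots,f_m$ are continuous on $D$ and of class $C^2$ on $D\setminus D^*$, and $h\in C^3(D\setminus D^*;\mathbb R^p)$.
\item[A2)] On every shell $S$, the maps $L_0y,\dots,L_my$ are bounded, and
$$
[h]_S:=\sup_S\ \max_{0\le l\le m,\ 1\le i,j\le m}
\big\{\|L_lL_0h\|,\ \|L_0L_ih\|,\ \|L_lL_iL_jh\|\big\}<\infty.
$$
\item[A3)] If a solution of~\eqref{sys} with an integrable input on a bounded interval $[t_0,t_1)$ stays in a tube, then it stays in a compact subset of $D$.
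\end{itemize}
\end{assumption}
Condition A3) is $z$-extendability. It is automatic if $D_2=\mathbb R^{n_2}$ and the fields are bounded on tubes. In~\cite{GZ19} it is required only for the inputs~\eqref{inp}.

\begin{definition}\label{defV}
Let $\gamma\in(0,1]$. A function $V\in C(D)$ is a \emph{$\gamma$-Lyapunov function} of~\eqref{lbs} if, for some $\alpha_1,\alpha_2,\alpha_3\in\mathcal K$:
\begin{itemize}
\item[V1)] $\alpha_1(|x|_y)\le V(x)\le\alpha_2(|x|_y)$ on $D$;
\item[V2)] $V(\bar x(t))\le V(\bar x(0))-\int_0^t\alpha_3(|\bar x(s)|_y)\,ds$, $t\ge0$, along the solutions of~\eqref{lbs} in $D\setminus D^*$;
\item[V3)] on every shell, $|V(x)-V(x')|\le H\|h(x)-h(x')\|^\gamma$ for some constant $H$.
\end{itemize}
\end{definition}

Fix $R>0$ and $\lambda\in(0,1)$ with $(1+\lambda)R<d$. For $r\in(0,R]$ put
$$
S_r=\{x\in D:\big||x|_y-r\big|\le\lambda r\},\quad
B(r)=\sup_{S_r}\max_{0\le l\le m}\|L_ly\|,\quad M(r)=[h]_{S_r},
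$$
and let $H(r)$ be the least constant in V3) on $S_r$. For $v\in[0,\alpha_1(R)]$, let $\beta(v,t)\ge0$ be the solution of
$$
\dot\beta=-\varphi(\beta),\qquad\beta(v,0)=v,\qquad
\varphi(v)=\tfrac12\alpha_3\big((1-\lambda)\alpha_2^{-1}(v)\big).
$$
Finally, for $\gamma>2/3$ set
$$
\Lambda=1+mW,\qquad\kappa=\frac{3\gamma}2-1>0,\qquad
c_\gamma=\frac{(3\Lambda^3)^\gamma}{1-2^{-\kappa}}.
$$

\begin{theorem}\label{thm1}
Let Assumption~1 hold, and let~\eqref{lbs} have a $\gamma$-Lyapunov function with $\gamma>2/3$.
\begin{itemize}
\item[(i)] Let $\varepsilon\in(0,1]$ and $\rho\in(0,R]$ satisfy $v_\rho:=\alpha_2((1+\lambda)\rho)\le\alpha_1(R)$ and, for all $r\in[\rho,R]$,
\begin{equation}\label{cond}
3\Lambda B(r)\sqrt\varepsilon\le\lambda r,\qquad
2c_\gamma H(r)M(r)^\gamma\varepsilon^\kappa\le\alpha_3((1-\lambda)r).
\end{equation}
Then every maximal solution of~\eqref{sys},~\eqref{inp} with $v^0:=\alpha_2(|x(t_0)|_y)\le\alpha_1(R)$ exists for all $t\ge t_0$, and
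\begin{equation}\label{est}
|x(t)|_y\le(1+\lambda)\,\alpha_1^{-1}\Big(\max\big\{\beta\big(v^0,(t-t_0-\varepsilon)_+\big),\,v_\rho\big\}\Big).
\end{equation}
\item[(ii)] The set $D^*$ is practically $y$-asymptotically stable for~\eqref{sys},~\eqref{inp}, with radius of attraction $\alpha_2^{-1}(\alpha_1(R))$.
\item[(iii)] Suppose in addition that $B(r)\le Cr$ and $H(r)M(r)^\gamma\le C\alpha_3((1-\lambda)r)$ on $(0,R]$ for some $C$. Then, for each sufficiently small fixed $\varepsilon$, estimate~\eqref{est} holds with $v_\rho=0$, and $D^*$ is uniformly $y$-asymptotically stable.
\end{itemize}
\end{theorem}

The proof is given in Appendix~A. It starts from the one-period expansion used in~\cite{GZE18,GZ19}, whose error is $O(\varepsilon^{3/2})$. Taylor's formula for $V$ is not available, and the hypotheses give no uniform Lipschitz bound for $\bar f$. We therefore compare one period with two periods of half the length, and repeat this at all dyadic scales. This idea is borrowed from the sewing lemma of rough path theory~\cite{Gu04,FP06}. Here it is applied to the values of $V$, and the trajectories themselves need not stay close.

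\begin{corollary}
In Theorem~\ref{thm1}, let $\alpha_1,\alpha_2$ be multiples of $r^a$ and let $\alpha_3$ be a multiple of $r^b$, $b\ge a>0$. Consider solutions with $v^0\le\alpha_1(R)$. If $B,M,H$ are bounded on $(0,R]$, then
$\limsup_{t\to\infty}|x(t)|_y=O(\varepsilon^{1/2}+\varepsilon^{\kappa/b})$ as $\varepsilon\to0$. In case~(iii), $|x(t)|_y$ decays exponentially if $b=a$, and as $O((t-t_0)^{-1/(b-a)})$ if $b>a$.
\end{corollary}
Indeed, in the first case~\eqref{cond} holds with $\rho$ a large multiple of $\varepsilon^{1/2}+\varepsilon^{\kappa/b}$. The rates follow because $\varphi(v)$ is a multiple of $v^{b/a}$.

\begin{remark}
Let $D_2=\mathbb R^{n_2}$ and $h(x)=x$. A bound on $\nabla V$ on tubes gives V3) with $\gamma=1$. Thus part~(ii) contains \cite[Theorem~1]{GZ19}, supplemented by the bounds used in its proof, and it needs no bound on the Hessian. With $h=y$, or with $h=V\in C^3$, no bounds are imposed on the $z$-components of the fields as such; compare \cite[Corollary~2]{GZ19}.
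\end{remark}

Bounds on more Lie derivatives allow rougher Lyapunov functions.

\begin{assumption}
The fields $f_0,\dots,f_m$ are of class $C^\infty$ on $D$, and the property in A3) holds both for~\eqref{sys} and for~\eqref{lbs}.
\end{assumption}

\begin{theorem}\label{thm2}
Let Assumption~2 hold and let $k\ge2$ be an integer. Let $h\in C^\infty(D;\mathbb R^p)$ contain $y$ among its components, and let its Lie derivatives of orders $1,\dots,2k$ be bounded on shells. If~\eqref{lbs} has a $\gamma$-Lyapunov function with $\gamma>1/k$, then assertion~(ii) of Theorem~\ref{thm1} holds.
\end{theorem}

We call $1=\mu_0\le\mu_1\le\dots$ a \emph{weight sequence} if $\mu_k^2\le\mu_{k-1}\mu_{k+1}$ for all $k\ge1$. We say that the system is \emph{of class $(\mu_k)$} if, on every tube, each Lie derivative of $y$ is bounded and
$$
\|L_{\bar f}^ky\|\le C^{k+1}\mu_k,\qquad k\ge1,
$$
with $C$ depending on the tube.

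\begin{theorem}\label{thm3}
Let Assumption~2 hold, and let the system be of class $(\mu_k)$ for a weight sequence that satisfies Carleman's condition
\begin{equation}\label{carl}
\sum_{k\ge1}\mu_{k-1}/\mu_k=\infty,
\end{equation}
for instance $\mu_k=k!$. Then $D^*$ is practically $y$-asymptotically stable for~\eqref{sys},~\eqref{inp} if and only if it is uniformly $y$-asymptotically stable for~\eqref{lbs}.
\end{theorem}

Theorems~\ref{thm2} and~\ref{thm3} are proved in Appendices~B and~C. The next result, proved in Section~3, shows that Theorems~\ref{thm1}--\ref{thm3} are sharp.

\begin{theorem}\label{thm4}
Let $D=\mathbb R\times\mathbb R^2$, $y^*=0$, $m=2$, $h(x)=x$, and
\begin{equation}\label{dith}
w_1(t)=\cos2\pi t,\qquad w_2(t)=\sin2\pi t+2\cos4\pi t.
\end{equation}
\begin{itemize}
\item[(a)] For each integer $N\ge3$ there is a real-analytic system such that the Lie derivatives of $x$ of orders $1,\dots,N$ are bounded on tubes, and~\eqref{lbs} has a real-analytic $(2/N)$-Lyapunov function with quadratic $\alpha_1,\alpha_2,\alpha_3$.
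\item[(b)] For each weight sequence violating~\eqref{carl} there is a system of class $(\mu_k)$ such that all solutions of~\eqref{lbs} satisfy $|\bar y(t)|\le Ce^{-ct}|\bar y(0)|$, $t\ge0$, with fixed $C,c>0$.
\end{itemize}
These systems can be chosen to satisfy Assumption~2 and to have the following property. For every $\varepsilon>0$ there is a $z(0)$ such that, for every $y(0)\ne0$, the component $y(t)$ of the solution of~\eqref{sys},~\eqref{inp} grows exponentially.
\end{theorem}

Thus, for $N=3$ and for every even $N\ge4$, bounded Lie derivatives up to order $N$ and a $\gamma$-Lyapunov function guarantee practical $y$-asymptotic stability exactly when $\gamma>2/N$. The system in~(a) with $N=3$ satisfies every hypothesis stated in \cite[Theorem~1]{GZ19} and violates its conclusion.

\subsection{Partial stabilization of extremum seeking systems}

Let a cost $J(x)$ be measured along the solutions of~\eqref{sys}. Following~\cite{GZE18,GZ19}, take
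\begin{equation}\label{es}
u_i=\varepsilon^{-1/2}\big(g_1(J(x))w_i(t/\varepsilon)+g_2(J(x))w_{i+m}(t/\varepsilon)\big),
\qquad g_1g_2'-g_2g_1'=-1,
\end{equation}
where $\nu_{i,i+m}=1$ for $1\le i\le m$, and the other $\nu_{ij}$ with $i<j$ vanish. Since $[g_1(J)f_i,g_2(J)f_i]=-(L_iJ)f_i$, the Lie bracket field of the closed loop is
\begin{equation}\label{grad}
\bar f=f_0-\sum_{i=1}^m(L_iJ)f_i.
\end{equation}

\begin{theorem}\label{thm5}
Let $D_2=\mathbb R^{n_2}$ and $h(x)=x$. Let $f_0,\dots,f_m,J\in C^2(D)$ be bounded on tubes together with their Lie derivatives of orders $1$ and $2$.
\begin{itemize}
\item[(a)] If $g_1,g_2\in C^2(\mathbb R)$ and~\eqref{grad} has a $\gamma$-Lyapunov function with $\gamma>2/3$, then $D^*$ is practically $y$-asymptotically stable for~\eqref{sys},~\eqref{es}.
\item[(b)] Let $f_0=0$, and suppose that, on $D$, for some $c_1,c_2>0$,
$$
c_1|x|_y^2\le J\le c_2|x|_y^2,\qquad\|\nabla J\|\le c_2|x|_y,\qquad
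\sum_{i=1}^m(L_iJ)^2\ge c_1|x|_y^2.
$$
Take $g_1(s)=\sqrt s\sin\ln s$ and $g_2(s)=\sqrt s\cos\ln s$, with $g_1(0)=g_2(0)=0$. Then there are $C,c>0$ such that $|x(t)|_y\le Ce^{-c(t-t_0)}|x(t_0)|_y$ for all small $\varepsilon$ and all solutions with $|x(t_0)|_y\le R\sqrt{c_1/c_2}$.
\end{itemize}
\end{theorem}
The functions in~(b), and their use for exponential convergence, come from~\cite{SD17}; see also~\cite{GZE18,Su18}.

\noindent{\bf Proof.}
In both cases the product rule shows that the closed-loop fields $f_0$, $g_1(J)f_i$, $g_2(J)f_i$ satisfy Assumption~1. So~(a) follows from Theorem~\ref{thm1}(ii).

In~(b), each of the functions $G=g_1(J),g_2(J)$ satisfies $G=O(r)$, $L_iG=O(1)$ and $L_jL_iG=O(1/r)$ on $S_r$. Hence $B(r)=O(r)$ and $M(r)=O(r)$ for the closed loop. The function $V=\sqrt J$ has a bounded gradient off $D^*$, so it is Lipschitz on tubes, which are convex. Moreover, $L_{\bar f}V\le-c_1|x|_y/(2\sqrt{c_2})$ off $D^*$. Theorem~\ref{thm1}(iii) applies with $\gamma=1$ and linear $\alpha_1,\alpha_2,\alpha_3$. $\square$

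\section{Examples}

This section proves Theorem~\ref{thm4}. Both examples have the state $x=(y,z_1,z_2)$ and the form
\begin{equation}\label{ex}
\dot y=a(z_1)y,\qquad
\dot z_1=A(z)\big(u_1\cos\psi(z)+u_2\sin\psi(z)\big),\qquad\dot z_2=0.
\end{equation}
Here $A$ is positive and bounded, $\psi(0,z_2)=0$, and $\psi':=\partial\psi/\partial z_1$ is bounded below by a positive constant. For~\eqref{dith} we have $\nu:=\nu_{12}=1/(4\pi)$, and the Lie bracket system is
\begin{equation}\label{exl}
\dot{\bar y}=a(\bar z_1)\bar y,\qquad\dot{\bar z}_1=\nu A(\bar z)^2\psi'(\bar z),\qquad\dot{\bar z}_2=0.
\end{equation}
In both examples $A^2\psi'$ is bounded, so Assumption~2 holds. The operator $L_0$ annihilates functions of $z$, and $L_1y=L_2y=0$. Hence a Lie derivative of $y$ of order $s$ equals $y$ times a polynomial in $a$ and its Lie derivatives of orders less than $s$.

The instability comes from a trap for $z_1$. When $w_1=0$, we have $w_2\in\{-1,-3\}$. So $w=(w_1,w_2)$ avoids the ray $\{0\}\times[0,\infty)$, and $w=\|w\|(\cos\vartheta,\sin\vartheta)$ with a smooth periodic angle $\vartheta\in(-3\pi/2,\pi/2)$. Put $c_0=\max|\dot\vartheta|/\|w\|$.

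\begin{lemma}\label{trap}
Fix $\varepsilon>0$ and $z_2$. If $\sqrt\varepsilon A\psi'>c_0$ wherever $|\psi|\le3\pi/2$, then there is a $z_1(0)$ such that $|\psi(z(t))|\le3\pi/2$ for all $t\ge0$ along~\eqref{ex},~\eqref{inp}.
\end{lemma}
{\bf Proof.}
The function $\omega(t)=\psi(z(t))-\vartheta(t/\varepsilon)$ satisfies
$$
\varepsilon\dot\omega=\sqrt\varepsilon A\psi'\,\|w(t/\varepsilon)\|\cos\omega-\dot\vartheta(t/\varepsilon).
$$
If $\omega\in[0,\pi]$, then $|\psi|\le3\pi/2$. Therefore $\dot\omega>0$ at $\omega=0$ and $\dot\omega<0$ at $\omega=\pi$. It remains to choose $z_1(0)$ so that $\omega(0)=\pi/2$. $\square$

\subsection{An analytic system with the critical H\"older exponent}

Put
$$
\xi=\tanh z_1,\qquad\sigma=(1+z_2^2)^{-1/2},\qquad Q=\sqrt{\xi^2+\sigma^2},\qquad q=\xi/Q,
$$
and define~\eqref{ex} by
$$
a=1-2\xi^2,\qquad A=Q^{1-1/N},\qquad\psi'=1/Q.
$$

\emph{Bounds on the Lie derivatives.} The operator $\partial=Q\,\partial/\partial z_1$ satisfies
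$$
\partial\psi=1,\quad\partial\xi=Q(1-\xi^2),\quad\partial Q=Qq(1-\xi^2),\quad
\partial q=(1-q^2)(1-\xi^2).
$$
So it preserves the algebra $\mathcal P$ of polynomials in the bounded functions $Q,q,\xi,\cos\psi,\sin\psi$. The operators $L_1=Q^{-1/N}\cos\psi\,\partial$ and $L_2=Q^{-1/N}\sin\psi\,\partial$ thus map $Q^b\mathcal P$ into $Q^{b-1/N}\mathcal P$ for every real $b$. Also $L_iz_1,L_ia\in Q^{1-1/N}\mathcal P$ for $i=1,2$. Hence the Lie derivatives of $z_1$ and $a$ of order $s\ge1$ belong to $Q^{1-s/N}\mathcal P$, and they are bounded for $s\le N$. This gives the required bounds for all components of $x$.

\emph{The Lyapunov function.} Let
$$
V=y^2e^{\Phi},\qquad\Phi=-16\pi\int_0^\xi(s^2+\sigma^2)^{1/N-1/2}\,ds.
$$
Then $|\Phi|\le8\pi N$. Since $A^2\psi'=Q^{1-2/N}$, equations~\eqref{exl} give
$$
L_{\bar f}V=\big(2a-4(1-\xi^2)\big)V=-2V.
$$
So V1) and V2) hold with quadratic comparison functions. As a function of $(\xi,\sigma)$, $\Phi$ satisfies
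$$
|\Phi_\xi|\le16\pi|\xi|^{2/N-1},\qquad
|\Phi_\sigma|\le16\pi\int_0^\infty\sigma(s^2+\sigma^2)^{1/N-3/2}ds=C\sigma^{2/N-1}.
$$
Integrating these bounds shows that $\Phi$ is uniformly $(2/N)$-H\"older in $(\xi,\sigma)$. Since $\xi$ and $\sigma$ are Lipschitz in $z$, V3) holds with $\gamma=2/N$.

\emph{Instability.} We have $|\partial Q|\le Q$, and $Q=\sigma$ at $\psi=0$. Hence $Q\le\sigma e^{3\pi/2}$ wherever $|\psi|\le3\pi/2$. Given $\varepsilon$, choose $z_2$ so large that on this set $Q\le1/2$ and $A\psi'=Q^{-1/N}>c_0/\sqrt\varepsilon$. Along the solution from Lemma~\ref{trap} we have $|\xi|\le1/2$ and $a\ge1/2$. Thus $|y(t)|\ge|y(0)|e^{t/2}$, which proves part~(a).

\subsection{A system of a non-quasi-analytic class}

Let $\sum\mu_{k-1}/\mu_k<\infty$. By \cite[Theorem~1.3.5]{Ho}, applied to the nonincreasing summable sequence $\mu_j/\mu_{j+1}$, there is a smooth compactly supported function $b\ge0$ with $\int b=1$ and $|b^{(k)}|\le2^k\mu_{k+1}$. Convolving $b$ with the indicator of a long interval gives a compactly supported $\zeta$ with
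$$
0\le\zeta\le1,\qquad\zeta=1\text{ on }[-1,1],\qquad|\zeta^{(k)}|\le2^k\mu_k.
$$
Take a smooth $\chi\ge0$ with compact support in $(-1,1)$ and $\chi=1$ on $[-1/2,1/2]$. Define~\eqref{ex} by
$$
\begin{gathered}
E(z_1)=(1-\zeta(z_1))e^{-z_1}+\zeta(z_1)e^{z_1},\\
a=\nu E'/E,\qquad\psi'=1+z_2^2\chi(z_1),\qquad A=(\psi')^{-1/2}.
\end{gathered}
$$
In~\eqref{exl} we have $\dot{\bar z}_1=\nu$, so $\bar y(t)=\bar y(0)E(\bar z_1(0)+\nu t)/E(\bar z_1(0))$. The function $Ee^{z_1}$ lies between two positive constants, and hence $|\bar y(t)|\le Ce^{-\nu t}|\bar y(0)|$.

Next, $L_{\bar f}^ky=\nu^kyE^{(k)}/E$. The ratio $|E^{(k)}|/E$ equals $1$ off the support of $\zeta$. On the support it is at most $C3^k\mu_k$, by the Leibniz rule. The Lie derivatives of $a$ of positive order vanish for $|z_1|<1$, where $a=\nu$. For $|z_1|\ge1$ we have $A=\psi'=1$, so they are polynomials in $\cos\psi$, $\sin\psi$ and the bounded derivatives of $a$. The system is therefore of class $(\mu_k)$.

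Given $\varepsilon$, choose $z_2$ so large that $|\psi|\le3\pi/2$ implies $|z_1|\le1/2$, and that $\sqrt{1+z_2^2}>c_0/\sqrt\varepsilon$. Lemma~\ref{trap} gives a solution with $y(t)=y(0)e^{\nu t}$. This proves part~(b).

\section{Conclusions}

Under $z$-extendability and bounds on Lie derivatives up to order three, a strict Lyapunov function of the Lie bracket system guarantees practical partial asymptotic stability exactly when its uniform H\"older exponent exceeds $2/3$. The threshold is $2/N$ for bounds up to an even order $N\ge4$, and no Lyapunov function is needed in the quasi-analytic classes. For odd $N\ge5$, our results only place the threshold between $2/N$ and $2/(N-1)$. Its exact value remains open.

\appendix
\section{Proof of Theorem~\ref{thm1}}

We begin with a form of the Volterra expansion of~\cite{GZE18,GZ19}. The quantity $[g]_S$ is defined as in A2).

\begin{lemma}\label{lemA}
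Let $\varepsilon\le1$, and let a solution of~\eqref{sys},~\eqref{inp} with $x(t_0)=x^0$ stay in a set $S$ on $I=[t_0,t_0+\varepsilon]$. If the fields are of class $C^2$ and $g$ is of class $C^3$ near $S$, then
\begin{align}
\|g(x(t_0+\varepsilon))-g(x^0)-\varepsilon L_{\bar f}g(x^0)\|&\le\Lambda^3[g]_S\,\varepsilon^{3/2},\label{a1}\\
\|L_{\bar f}g(x(t))-L_{\bar f}g(x^0)\|&\le\Lambda^3[g]_S\,\varepsilon^{1/2},\qquad t\in I.\label{a2}
\end{align}
\end{lemma}
{\bf Proof.}
The $w_i$ are periodic with zero mean. Hence $\nu_{ij}=-\nu_{ji}$ and, for any $t_0$,
$$
\int_Iu_j\,dt=0,\qquad\int_I\!\int_{t_0}^tu_j(t)u_i(s)\,ds\,dt=\varepsilon\nu_{ij},\qquad
L_{\bar f}=L_0+\sum_{i,j=1}^m\nu_{ij}L_iL_j.
$$
Applying the chain rule twice gives
\begin{align*}
g(x(t_0+\varepsilon))-g(x^0)={}&\int_IL_0g(x(t))\,dt+\sum_j\int_I\!\int_{t_0}^tu_j(t)L_0L_jg(x(s))\,ds\,dt\\
&+\sum_{i,j}\int_I\!\int_{t_0}^tu_j(t)u_i(s)L_iL_jg(x(s))\,ds\,dt.
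\end{align*}
Since $\int_I(1+\sum_i|u_i|)\,dt\le\Lambda\sqrt\varepsilon$, the maps $L_0g$ and $L_iL_jg$ differ on $I$ from their values at $x^0$ by at most $\Lambda[g]_S\sqrt\varepsilon$. Together with $|\nu_{ij}|\le W^2$, this gives~\eqref{a2}. It also bounds the left side of~\eqref{a1} by $(\Lambda+mW+m^2W^2\Lambda)[g]_S\,\varepsilon^{3/2}$, and the first factor is at most $\Lambda^3$. $\square$

The main step is the following estimate.

\begin{lemma}\label{lemB}
Under the hypotheses of Theorem~\ref{thm1}, let $|x^0|_y=r\in(0,R]$, $\varepsilon\le1$, and $3\Lambda B(r)\sqrt\varepsilon\le\lambda r$. Then the solution with $x(t_0)=x^0$ exists and stays in $S_r$ on $[t_0,t_0+\varepsilon]$, and
$$
V(x(t_0+\varepsilon))\le V(x^0)-\varepsilon\alpha_3((1-\lambda)r)+c_\gamma H(r)M(r)^\gamma\varepsilon^{1+\kappa}.
$$
\end{lemma}
{\bf Proof.}
We omit the argument $r$ of $B,M,H$. Put $\theta=t_0/\varepsilon$ and $\tau_k=2^{-k}\varepsilon$. Consider~\eqref{sys},~\eqref{inp} with $\tau$ in place of $\varepsilon$. Let $P_\tau x$ be the value at time $(\theta+1)\tau$ of its solution that starts from $x$ at time $\theta\tau$. Thus $x(t_0+\varepsilon)=P_\varepsilon x^0$. Define
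$$
\Delta(x,\tau)=\frac{V(P_\tau x)-V(x)}\tau.
$$

\emph{Step 1: the arcs are well defined.} We shall use a sequence with $x_0=x^0$ and $x_{k+1}\in\{x_k,P_{\tau_{k+1}}x_k\}$. From $x_k$ we shall follow either one period of length $\tau_k$ or two periods of length $\tau_{k+1}$. Inside $S_r$, a period of length $\tau$ changes $y$ by at most $\Lambda B\sqrt\tau$. Along any such chain of periods starting at $x^0$, the total change is therefore at most
$$
\Lambda B\Big(\sum_{j=1}^k\sqrt{\tau_j}+2\sqrt{\tau_{k+1}}\Big)
\le(1+\sqrt2)\Lambda B\sqrt\varepsilon\le\frac{1+\sqrt2}{3}\lambda r<\lambda r.
$$
So no chain reaches the levels $|x|_y=(1\pm\lambda)r$. By A3) and A1), all these arcs exist, are unique, and lie in $S_r$.

The arcs joining $x_0,x_1,\dots$ together form a solution of~\eqref{sys} on an interval of length at most $\varepsilon$. Its input is integrable because $\sum_j\sqrt{\tau_j}<\infty$. By A3) and the bound above, the points $x_k$ lie in a compact subset $K$ of the interior of $S_r$.

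\emph{Step 2: halving the period.} Let $x=x_k$, $\tau=\tau_k$, $x'=P_{\tau/2}x$ and $x''=P_{\tau/2}x'$. Apply~\eqref{a1} with $g=h$ to the three periods, and use~\eqref{a2} to compare $L_{\bar f}h(x')$ with $L_{\bar f}h(x)$. This gives
$$
\|h(P_\tau x)-h(x'')\|\le\Lambda^3M\big(\tau^{3/2}+3(\tau/2)^{3/2}\big)\le3\Lambda^3M\tau^{3/2}.
$$
By V3),
$$
\Delta(x,\tau)\le\tfrac12\big(\Delta(x,\tau/2)+\Delta(x',\tau/2)\big)+H(3\Lambda^3M)^\gamma\tau^\kappa.
$$
Choose as $x_{k+1}$ a point of $\{x,x'\}$ at which $\Delta(\cdot,\tau/2)$ is largest. Since $\kappa>0$, summation gives
\begin{equation}\label{branch}
\Delta(x^0,\varepsilon)\le\Delta(x_k,\tau_k)+c_\gamma HM^\gamma\varepsilon^\kappa\qquad\text{for all }k.
\end{equation}

\emph{Step 3: passage to the limit.} Take a compact neighborhood $K'$ of $K$ in the interior of $S_r$. The maps $\bar f$ and $L_{\bar f}h$ are of class $C^1$ near $K'$. For large $k$, the solution $\bar x_k(t)$ of~\eqref{lbs} with $\bar x_k(0)=x_k$ stays in $K'$ on $[0,\tau_k]$, and
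$$
h(\bar x_k(\tau_k))=h(x_k)+\tau_kL_{\bar f}h(x_k)+O(\tau_k^2).
$$
The constant depends on $K'$ but not on $k$. By~\eqref{a1}, V3) and V2),
$$
V(P_{\tau_k}x_k)\le V(\bar x_k(\tau_k))+O(\tau_k^{1+\kappa})
\le V(x_k)-\tau_k\alpha_3((1-\lambda)r)+O(\tau_k^{1+\kappa}).
$$
Hence $\limsup_k\Delta(x_k,\tau_k)\le-\alpha_3((1-\lambda)r)$, a bound that no longer depends on $K'$. Letting $k\to\infty$ in~\eqref{branch} proves the lemma. $\square$

\begin{lemma}\label{lemC}
Let A1), A3) and V1) hold, and let $\tau>0$, $\rho\in(0,R]$, $v_\rho\le\alpha_1(R)$. Suppose that, for all $t_0$ and $r\in[\rho,R]$, each solution of~\eqref{sys},~\eqref{inp} with $|x(t_0)|_y=r$ exists and stays in $S_r$ on $[t_0,t_0+\tau]$, and satisfies
\begin{equation}\label{step}
V(x(t_0+\tau))\le V(x(t_0))-\tfrac\tau2\alpha_3((1-\lambda)r).
\end{equation}
Then the conclusion of Theorem~\ref{thm1}(i) holds, with $\tau$ in place of $\varepsilon$ in~\eqref{est}.
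\end{lemma}
{\bf Proof.}
Since $\varphi$ is increasing, $\beta$ is uniquely defined, is nondecreasing in $v$, has the semigroup property, and satisfies $v-\tau\varphi(v)\le\beta(v,\tau)\le v$. Put $t_k=t_0+k\tau$, $r_k=|x(t_k)|_y$ and $V_k=V(x(t_k))$. We show by induction that the solution exists up to $t_k$ and
\begin{equation}\label{ind}
V_k\le\max\{\beta(v^0,k\tau),v_\rho\}.
\end{equation}
This is clear for $k=0$. If it holds for $k$, then $r_k\le R$.

If $r_k\ge\rho$, then~\eqref{step} and $r_k\ge\alpha_2^{-1}(V_k)$ give $V_{k+1}\le V_k-\tau\varphi(V_k)\le\beta(V_k,\tau)$. If $r_k<\rho$, then either the solution stays below the level $\rho$ until $t_{k+1}$, or it reaches this level and then stays in $S_\rho$ until $t_{k+1}$. It exists on this interval by A3), and $V_{k+1}\le v_\rho$. In both cases~\eqref{ind} holds for $k+1$.

The same argument gives $|x(t)|_y\le(1+\lambda)\max\{r_k,\rho\}$ on $[t_k,t_{k+1}]$. The estimate follows because $r_k\le\alpha_1^{-1}(V_k)$, $\rho\le\alpha_1^{-1}(v_\rho)$ and $k\tau\ge(t-t_0-\tau)_+$. $\square$

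Part~(i) of Theorem~\ref{thm1} follows from Lemmas~\ref{lemB} and~\ref{lemC} with $\tau=\varepsilon$. For fixed $\rho>0$, the functions $B,M,H$ are bounded on $[\rho,R]$, so~\eqref{cond} holds for all small $\varepsilon$. Moreover, $v_\rho\to0$ as $\rho\to0$, $\beta(v,t)\le v$, and $\beta(\alpha_1(R),t)\to0$ as $t\to\infty$. Hence~\eqref{est} gives~(ii). In case~(iii), every sufficiently small $\varepsilon$ satisfies~\eqref{cond} for all $r\in(0,R]$, and we let $\rho\to0$ in~\eqref{est}. $\square$

\section{Proof of Theorem~\ref{thm2}}

Fix $\rho\in(0,R]$ with $v_\rho\le\alpha_1(R)$, and let $S$ be the shell $\bigcup_{\rho\le r\le R}S_r$. The constants below depend on $S$, but not on $\varepsilon\le1$ or on the initial data. Let $\tau$ be the least integer multiple of $\varepsilon$ with $\tau^{k-1}\ge\sqrt\varepsilon$. Then $\tau\to0$ as $\varepsilon\to0$.

Suppose that a map $g$ has bounded Lie derivatives of orders $1$ and $2$ on $S$. Its increment over a period $I$ that starts at $x^0$ and is spent in $S$ equals
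\begin{equation}\label{inc}
\int_IL_0g(x(t))\,dt+\sum_j\int_Iu_j(t)\big(L_jg(x(t))-L_jg(x^0)\big)\,dt=O(\varepsilon).
\end{equation}
Let $x(t)$ and $\bar x(t)$ solve~\eqref{sys},~\eqref{inp} and~\eqref{lbs}, with the same value at $t_0$ and $|x(t_0)|_y=r\in[\rho,R]$. By~\eqref{inc} and the boundedness of $L_ly$ and $L_{\bar f}y$, their $y$-components move by $O(\tau+\sqrt\varepsilon)$ on $[t_0,t_0+\tau]$ as long as they stay in $S$. For small $\varepsilon$, both solutions therefore exist and stay in $S_r$ on this interval.

Put $h_j=L_{\bar f}^jh$, and let $e_j$ be the maximum of $\|h_j(x(t))-h_j(\bar x(t))\|$ over $t=t_0,t_0+\varepsilon,\dots,t_0+\tau$. Formula~\eqref{inc} for $h_{k-1}$ and the boundedness of $h_k$ give $e_{k-1}=O(\tau)$. For $j\le k-2$, the quantity $[h_j]_S$ is finite and $h_{j+2}$ is bounded. Apply~\eqref{a1} to $x$ and Taylor's formula to $\bar x$ on each of the $\tau/\varepsilon$ periods. This yields
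$$
e_j\le\tau e_{j+1}+O(\tau\sqrt\varepsilon).
$$
Hence $e_0=O(\tau^k+\tau\sqrt\varepsilon)=O(\tau^k)$. By V3) and V2),
$$
V(x(t_0+\tau))\le V(x(t_0))-\tau\alpha_3((1-\lambda)r)+O(\tau^{k\gamma}).
$$
Since $k\gamma>1$ and $r\ge\rho$, inequality~\eqref{step} holds for all small $\varepsilon$. Lemma~\ref{lemC} completes the proof as in Appendix~A. $\square$

\section{Proof of Theorem~\ref{thm3}}

We use the Denjoy--Carleman theorem \cite[Theorem~1.3.8]{Ho} in the following form. Let a weight sequence satisfy~\eqref{carl}. If a smooth function $e$ on a compact interval satisfies $|e^{(k)}|\le C^{k+1}\mu_k$ for all $k$, and vanishes with all its derivatives at one point, then $e=0$.

\begin{lemma}\label{lemD}
Under the hypotheses of Theorem~\ref{thm3}, for every tube $S$ and all $T,\eta>0$ there is an $\bar\varepsilon>0$ with the following property. Let $\varepsilon<\bar\varepsilon$ and $T'\le T$. If solutions of~\eqref{sys},~\eqref{inp} and of~\eqref{lbs} coincide at $t_0$ and stay in $S$ on $[t_0,t_0+T']$, then $\|y(t_0+T')-\bar y(t_0+T')\|\le\eta$.
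\end{lemma}
{\bf Proof.}
Suppose not. Then there are $\varepsilon_n\to0$, initial times $t_n$, lengths $T_n\to T_*\le T$, and pairs of solutions $x_n,\bar x_n$ that violate the assertion. Put $h_k=L_{\bar f}^ky$ and
$$
e_{k,n}(s)=h_k(x_n(t_n+s))-h_k(\bar x_n(t_n+s)),\qquad 0\le s\le T_n,
$$
and extend $e_{k,n}$ to $[T_n,T]$ by its value at $T_n$.

By~\eqref{a1} and~\eqref{a2}, the increment of $h_k(x_n)$ over a full period differs from the integral of $h_{k+1}(x_n)$ by $O(\varepsilon_n^{3/2})$. Over an incomplete period the difference is $O(\sqrt{\varepsilon_n})$. Along $\bar x_n$ the two quantities agree. Thus, for each $k$,
$$
e_{k,n}(s)=\int_0^{\min\{s,T_n\}}e_{k+1,n}(s')\,ds'+O(\sqrt{\varepsilon_n})
$$
uniformly on $[0,T]$. The integrals are Lipschitz in $s$, uniformly in $n$. By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that $e_{k,n}\to e_k$ uniformly for every $k$. Then
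$$
e_k(s)=\int_0^{\min\{s,T_*\}}e_{k+1}(s')\,ds',\qquad\|e_0(T_*)\|=\|e_0(T)\|\ge\eta.
$$
In particular, $T_*>0$. On $[0,T_*]$ the map $e_0$ is smooth, with $e_0^{(k)}=e_k$ and $e_k(0)=0$. Also $\|e_k\|\le2C^{k+1}\mu_k$ for $k\ge1$. The Denjoy--Carleman theorem gives $e_0=0$, a contradiction. $\square$

The sufficiency part now follows the argument of Moreau and Aeyels~\cite{MA00}. Take $R>0$ with $2R<d$, and apply Lemma~\ref{lemD} to the tube $|x|_y\le2R$ with $\eta<R$. By continuity and Assumption~2, the following holds for small $\varepsilon$. If one of the two solutions satisfies $|x|_y\le R$ on $[t_0,t_0+T]$, then the other exists on this interval, and their $y$-components differ by at most $\eta$.

Let $D^*$ be uniformly $y$-asymptotically stable for~\eqref{lbs}. Choose a radius of attraction $\delta$ so small that the solutions of~\eqref{lbs} starting in $\{|x|_y<\delta\}$ stay in $\{|x|_y<R\}$. Given $\rho\in(0,R)$, choose $\delta'\in(0,\min\{\delta,\rho\}]$ such that those starting in $\{|x|_y<\delta'\}$ stay in $\{|x|_y<\rho/2\}$. Choose $T>0$ such that those starting in $\{|x|_y<\delta\}$ lie in $\{|x|_y<\delta'/2\}$ after time $T$, and put $\eta=\delta'/2$. For small $\varepsilon$ and any $t_0$, a solution of~\eqref{sys},~\eqref{inp} with $|x(t_0)|_y<\delta$ then satisfies $|x(t_0+T)|_y<\delta'$. If $|x(t_0)|_y<\delta'$, it also satisfies $|x(t)|_y<\rho$ on $[t_0,t_0+T]$. Iteration gives practical $y$-stability and practical $y$-attractivity.

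Conversely, let $D^*$ be practically $y$-asymptotically stable. Decrease the radius of attraction so that, for small $\varepsilon$, the corresponding solutions of~\eqref{sys},~\eqref{inp} stay in $\{|x|_y<R\}$. On every bounded time interval, the solution of~\eqref{lbs} with the same initial state then exists, and $y(t)\to\bar y(t)$ as $\varepsilon\to0$. The numbers $\delta$ and $T$ in Definition~1 do not depend on $\varepsilon$. Applying both properties with $\rho/2$ and passing to the limit shows that $D^*$ is uniformly $y$-asymptotically stable for~\eqref{lbs}. $\square$

\end{document}
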